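# Convergence rates of the Wilkinson-like multishift QR algorithm for symmetric eigenvalue problems

Claude

*Autonomous unpublished manuscript*

**MSC:** 65F15

**Keywords:** Numerical linear algebra; Eigenvalue; Symmetric tridiagonal matrix; Convergence rate

**Abstract.** In 2012, Aishima, Matsuo, Murota and Sugihara proved global convergence of a Wilkinson-like multishift QR algorithm, without a rate. We obtain rates, in exact arithmetic, for $l\ge2$ shifts and every irreducible symmetric tridiagonal matrix of order $m\ge l+2$. After $n$ steps, the product of the last $l+1$ subdiagonal elements is at most $Ce^{-cn/l}$ times its initial size, with absolute constants $C,c>0$. The order $1/l$ is optimal in a bound of this form. The convergence is also quadratic, and for fixed $m$ a deflation at relative tolerance $\epsilon$ takes $O(\log\log(1/\epsilon))$ steps, whatever the eigenvalue gaps. If the Ritz value left out of the shifts is always the one farthest from the last diagonal element, the product shrinks by a factor of at most $\sqrt3/2$ every two steps and converges cubically.

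## 1. Introduction

The eigenvalues of a symmetric matrix are commonly computed by reducing it to tridiagonal form and applying the shifted QR algorithm [1]. The multishift QR algorithm of Bai and Demmel [2] uses several shifts in each step. Its convergence theory is much less complete than that of the single shift algorithm, even for symmetric matrices. This paper concerns its speed of convergence from an arbitrary initial matrix, in exact arithmetic.

We first fix the notation and recall the known results. Let $T_0=T$ be an $m\times m$ irreducible real symmetric tridiagonal matrix. A step with $l$ shifts is

$$p_n(T_n)=Q_nR_n,\qquad T_{n+1}=Q_n^{\mathrm T}T_nQ_n, \tag{1}$$

where $p_n$ is the monic polynomial of degree $l$ whose zeros are the shifts, $Q_n$ is orthogonal, and $R_n$ is upper triangular. Let $\alpha_k^{(n)}$ and $\beta_k^{(n)}$ be the diagonal and subdiagonal elements of $T_n$, and put

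$$h_n=|\beta_{m-1}^{(n)}\cdots\beta_{m-l}^{(n)}|,\qquad H_n=|\beta_{m-1}^{(n)}\cdots\beta_{m-l-1}^{(n)}|.$$

For $l=1$, Wilkinson [3] proved that his shift converges globally and at least quadratically. Cubic convergence can fail, as shown by Leite, Saldanha and Tomei [4]. A linear rate independent of the matrix was obtained by Dekker and Traub [5], and later in the following form.

**Theorem 1** (Hoffmann and Parlett [6]). *For the QR algorithm with the Wilkinson shift,*

$$|(\beta_{m-1}^{(n+1)})^2\beta_{m-2}^{(n+1)}|\le 2^{-1/2}\,|(\beta_{m-1}^{(n)})^2\beta_{m-2}^{(n)}|.$$

For several shifts, Watkins and Elsner [7] analyzed the local rate of the generalized Rayleigh quotient shifts, and Jiang [8] proved a global convergence theorem for them. Aishima, Matsuo, Murota and Sugihara then introduced the Wilkinson-like multishift, which we recall in Section 2.

**Theorem 2** (Aishima et al. [9, Theorem 6 and Eq. (17)]). *Let $l\le m-2$. For the Wilkinson-like multishift,*

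(a) *$H_n$ is nonincreasing;*

(b) $\lim_{n\to\infty}H_n=0$;

(c) $\liminf_{n\to\infty}h_n=0$.

Banks, Garza-Vargas and Srivastava [10, Section 1.2] point out that neither [8] nor [9] bounds the number of iterations. They design different strategies, with exceptional shifts, which reach a deflation at relative tolerance $\epsilon$ in $O(\log(1/\epsilon))$ steps for matrices of bounded eigenvector condition number. To our knowledge, no rate has been established for the Wilkinson-like multishift itself when $l\ge2$.

**Table 1.** Rates valid for every irreducible symmetric tridiagonal matrix.

| Shift | Linear bound independent of $T$ and $m$ | Guaranteed order |
|---|---|---|
| Wilkinson, $l=1$ | Theorem 1 | Quadratic [3,4] |
| Wilkinson-like, $2\le l\le m-2$, any admissible choice | $H_n\le Ce^{-cn/l}H_0$ (Theorem 8) | Quadratic (Theorem 8) |
| Wilkinson-like, $2\le l\le m-2$, farthest choice | $H_{n+2}\le\frac{\sqrt3}{2}H_n$ (Theorem 9) | Cubic (Theorem 9) |

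This paper supplies the last two rows of Table 1. The main result is Theorem 8, which covers every choice of shifts allowed in Theorem 2 for $l\ge 2$. It also replaces the lower limit in (c) by a limit, and gives an iteration bound that is doubly logarithmic for fixed $m$ and independent of the eigenvalue gaps. Theorem 9 treats the particular choice suggested in [9, Remark 4]. Theorem 11 shows that the factor $1/l$ in the general linear bound is unavoidable.

Below, $\boldsymbol e_k$ is the $k$th coordinate vector and $\|T\|$ is the spectral norm. The eigenvalues of $T$ are $x_1<\dots<x_m$, and $g=\min_k(x_{k+1}-x_k)$. We assume $2\le l\le m-2$ from now on.

## 2. The Wilkinson-like multishift and spectral measures

In this section we describe one step of the algorithm in terms of measures. Put $a_n=\alpha_m^{(n)}$ and $b_n=|\beta_{m-1}^{(n)}|$. Let $B_n$ be the lower right $(l+1)\times(l+1)$ submatrix of $T_n$, and let $P_n$ be its monic characteristic polynomial. The zeros of $P_n$, which are simple, are called the Ritz values.

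The Wilkinson-like multishift omits one Ritz value $\lambda_n$ with

$$|a_n-\lambda_n|\ge b_n, \tag{2}$$

and takes $p_n(x)=P_n(x)/(x-\lambda_n)$. We call any such choice *admissible*. A Ritz value maximizing $|a_n-\lambda_n|$ is always admissible [9, Remark 4], and we call it the *farthest choice*.

**Remark 3.** Suppose $j\ge1$ of the shifts are eigenvalues of $T$. Then the first $m-j$ columns of $p_n(T_n)$ form a basis of its range, which is invariant under $T_n$. Hence $\beta_{m-j}^{(n+1)}=0$. In this case we stop and set $h_k=H_k=0$ for $k>n$. Our upper bounds on these quantities are then trivial, so in the proofs we assume that no shift in the steps considered is an eigenvalue. □

Let $\mu_n$ be the probability measure on $\{x_1,\dots,x_m\}$ defined by

$$E_nf:=\int f\,d\mu_n=\boldsymbol e_m^{\mathrm T}f(T_n)\boldsymbol e_m .$$

It has mean $a_n$ and variance $b_n^2$. We write $\|f\|_\mu$ for the norm of $L^2(\mu)$, and $\|f\|_\infty$ for $\max_k|f(x_k)|$.

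We have $P_n(T_n)\boldsymbol e_m=\pm H_n\boldsymbol e_{m-l-1}$ [1, Theorem 7.3.1]. Thus $P_n$ is orthogonal in $L^2(\mu_n)$ to all polynomials of degree at most $l$, and $H_n=\|P_n\|_{\mu_n}$ is the least norm of a monic polynomial of degree $l+1$. Likewise, $h_n$ is the least norm in degree $l$. Moreover,

$$\nu_n=H_n^{-2}P_n^2\,\mu_n$$

is the spectral measure of $T_n$ at $\boldsymbol e_{m-l-1}$.

Let $r_n$ be the modulus of the $(m,m)$ element of $R_n$. Transposing (1) gives $p_n(T_n)Q_n\boldsymbol e_m=\pm r_n\boldsymbol e_m$, and hence

$$\mu_{n+1}=r_n^2\,p_n^{-2}\mu_n,\qquad r_n^{-2}=E_n(p_n^{-2}). \tag{3}$$

This is the classical connection with inverse iteration, used in [6]. We further define

$$d_n=a_n-\lambda_n,\qquad \theta_n=\frac{b_n}{|d_n|},\qquad \rho_n=\frac{r_n|d_n|}{H_n},\qquad \sigma_n=\frac{H_{n+1}}{r_nb_n},$$

and the functions

$$z_n(x)=\operatorname{sign}(d_n)\frac{x-a_n}{b_n},\qquad L_n(x)=\frac{x-\lambda_n}{d_n}=1+\theta_nz_n(x),\qquad y_n=\operatorname{sign}(d_n)\frac{r_nP_{n+1}}{H_{n+1}\,p_n}.$$

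Then $E_nz_n=0$, $E_nz_n^2=1$, $E_nL_n=1$ and $E_nL_n^2\le2$. Also

$$H_{n+1}=\theta_n\rho_n\sigma_nH_n, \tag{4}$$

which is the factorization [9, Eq. (11)]. The next lemma shows what happens when its factors are close to one.

**Lemma 4.** *The numbers $\theta_n,\rho_n,\sigma_n$ lie in $(0,1]$. Put $\eta_n=(\rho_n^{-2}-1)^{1/2}$. For every real function $f$,*

$$|E_n(L_nf)-E_{n+1}f|\le\eta_n\|f\|_{\mu_{n+1}}, \tag{5}$$

$$\Big|E_n(L_nf)-\int f\,d\nu_n\Big|\le\eta_n\|f\|_{\nu_n}, \tag{6}$$

$$\|f\|_{\mu_{n+1}}\le\big(E_n(|L_n|f^2)\big)^{1/2}+\eta_n\|f\|_\infty. \tag{7}$$

*Furthermore, for every polynomial $G$ of degree at most $l$,*

$$\nu_{n+1}=y_n^2\mu_n,\qquad E_n(y_nG/p_n)=0,\qquad \|y_n-z_n\|_{\mu_n}^2=2(1-\sigma_n). \tag{8}$$

**Proof.** Condition (2) says that $\theta_n\le1$. The signed measure $L_n\mu_n$ has total mass one. Its density with respect to $\mu_{n+1}$ is $L_np_n^2/r_n^2$, whose second moment is $\rho_n^{-2}$. Hence $\rho_n\le1$, the density has variance $\eta_n^2$, and the Cauchy–Schwarz inequality gives (5).

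At any eigenvalue where $P_n$ vanishes, so does $L_n$. Thus $L_n\mu_n$ also has the density $L_nH_n^2/P_n^2$ with respect to $\nu_n$. Its second moment is at most $H_n^2d_n^{-2}E_n(p_n^{-2})=\rho_n^{-2}$, which gives (6). Applying (5) to $f^2$, we obtain

$$\|f\|_{\mu_{n+1}}^2\le E_n(|L_n|f^2)+\eta_n\|f\|_\infty\|f\|_{\mu_{n+1}},$$

and (7) follows.

The first two statements in (8) follow from (3) and the orthogonality of $P_{n+1}$. Finally, since $(x-a_n)p_n$ is monic of degree $l+1$,

$$E_n(y_nz_n)=\frac{E_{n+1}\big(P_{n+1}\cdot(x-a_n)p_n\big)}{r_nb_nH_{n+1}}=\sigma_n .$$

As $y_n$ and $z_n$ are unit vectors in $L^2(\mu_n)$, this proves $\sigma_n\le1$ and the last statement. □

## 3. Convergence theorems

In this section we prepare three lemmas and then prove the rates. The letters $C,c$ denote positive absolute constants, which may change from line to line. The constants in $O(\cdot)$ are also absolute, and $A\asymp A'$ means $cA\le A'\le CA$.

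The idea of studying stagnation through the spectral measure comes from [10], where stagnation is then broken by an exceptional shift. Here we must show that it ends by itself. We first prove that two slow steps force $\mu_n$ to concentrate near two points, with $a_n$ between them and $\lambda_n$ outside.

**Lemma 5.** *There are absolute constants $\varepsilon_*,\delta\in(0,1)$ with the following property. If $\varepsilon=(\log(H_n/H_{n+2}))^{1/2}\le\varepsilon_*$, then there are real points $u_n^\pm$ such that, with*

$$U_n^\pm=\{x:|x-u_n^\pm|\le\delta b_n/2\},\qquad D_n(x)=\min\Big\{1,\frac{|x-u_n^-|}{b_n},\frac{|x-u_n^+|}{b_n}\Big\},$$

*the following hold:*

(a) *$-1+\delta\le z_n(u_n^-)\le-\delta$ and $\delta\le z_n(u_n^+)\le1/\delta$;*

(b) $E_n\big((1+|z_n|)D_n^2\big)=O(\varepsilon^2)$;

(c) *$\mu_n(U_n^\pm)\ge\delta$ and $E_n\big((x-u_n^\pm)1_{U_n^\pm}\big)=O(\varepsilon^2b_n)$.*

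**Proof.** Take $n=0$, and write $z=z_0$, $y=y_0$. By (4) and (8), $1-\theta_0=O(\varepsilon^2)$, and $\eta_0$, $\eta_1$, $\|y-z\|_{\mu_0}$ are $O(\varepsilon)$. Since $\nu_1=y^2\mu_0$,

$$\|f\|_{\nu_1}\le\|zf\|_{\mu_0}+C\varepsilon\|f\|_\infty,\qquad \Big|E_0(z^2f)-\int f\,d\nu_1\Big|\le C\varepsilon\big(\|zf\|_{\mu_0}+\|f\|_{\nu_1}\big).$$

Combining these with (6) for $n=1$ gives

$$|E_0(z^2f)-E_1(L_1f)|\le C\varepsilon\big(\|zf\|_{\mu_0}+\varepsilon\|f\|_\infty\big). \tag{9}$$

Put $q=z^2-L_0L_1$. Applying (5) to $L_1f$, we then get

$$|E_0(qf)|\le C\varepsilon\big(\|zf\|_{\mu_0}+\|L_1f\|_{\mu_1}+\varepsilon\|f\|_\infty\big). \tag{10}$$

We first locate some mass of $\mu_0$. For a set $A$, (9) gives $E_0(z^21_A)\le(2\mu_1(A))^{1/2}+C\varepsilon$. By (5), therefore,

$$\big(E_0(z^21_A)\big)^2\le2E_0(L_01_A)+C\varepsilon. \tag{11}$$

For $A=\{|z|>12\}$ we have $2E_0(L_01_A)\le2\sqrt2/12<1/4$. So $E_0(z^21_A)\le1/2$ for small $\varepsilon$, and $E_0|z|\ge1/24$. Since $E_0z=0$, the positive and negative parts of $z$ each have mean at least $1/48$.

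For $A=\{z<-1+2\delta\}$ with $\delta<1/4$, we have $L_0\le2\delta+C\varepsilon^2$ on $A$. Hence (11) gives $E_0(|z|1_A)\le2(4\delta+C\varepsilon)^{1/2}$. With $I_-=[-1+2\delta,-2\delta]$ and $I_+=[2\delta,1/(2\delta)]$, it follows that

$$\tfrac1{48}\le2\delta+\mu_0(z\in I_-)+2(4\delta+C\varepsilon)^{1/2},\qquad \tfrac1{48}\le4\delta+\mu_0(z\in I_+)^{1/2}.$$

We fix $\delta$ so small that both masses are at least $2\delta$ for all sufficiently small $\varepsilon$.

Next regard $q,L_0,L_1$ as polynomials in $z$. Taking $f=\operatorname{sign}q$ in (10) gives $E_0|q|=O(\varepsilon)$. Hence there are $t_\pm\in I_\pm$ with $q(t_\pm)=O(\varepsilon)$. At $t_0=-1/\theta_0\in[-2,-1]$ we have $q(t_0)=t_0^2$. These three points are bounded and at least $2\delta$ apart, so Lagrange interpolation gives

$$q=k(z-t_-)(z-t_+)+O(\varepsilon)(1+|z|)^2,\qquad k\asymp1. \tag{12}$$

In particular, $q$ has bounded coefficients. So has $L_1$, because $(1+\theta_0z)L_1=z^2-q$.

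Now take $f=q/(1+|z|)^3$ and put $J=(E_0(qf))^{1/2}$. Both $f$ and $L_1f$ are $O(1)$. Moreover,

$$\|zf\|_{\mu_0}\le J,\qquad E_0(|L_0|L_1^2f^2)\le CJ^2 .$$

By (7), $\|L_1f\|_{\mu_1}\le C(J+\varepsilon)$. Thus (10) gives $J^2\le C\varepsilon(J+\varepsilon)$, so $J=O(\varepsilon)$. Since

$$|(z-t_-)(z-t_+)|\asymp(1+|z|)^2\min\{1,|z-t_-|,|z-t_+|\},$$

(12) proves (b) for the two points at which $z=t_\pm$. By (b), the intervals $\{|z-t_\pm|\le\delta/2\}$ have mass at least $2\delta-O(\varepsilon^2)$.

Finally, let $u_0^\pm$ be the conditional means of $\mu_0$ on these two intervals. Then $z(u_0^\pm)=t_\pm+O(\varepsilon)$, so (a) holds and (b) is preserved. Each interval differs from the corresponding $U_0^\pm$ by a set on which $D_0\ge\delta/4$. That set has mass $O(\varepsilon^2)$, which proves (c). □

We next show that a slow step in effect moves one Ritz value from $\lambda_n$ to $a_n$, while the two points hardly move. If Lemma 5 applies at step $n$, fix points $u_n^\pm$ as given there and put

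$$\zeta_n=\frac{u_n^++u_n^-}{2}+\mathrm i\,\frac{|u_n^+-u_n^-|}{2},\qquad \phi_n(x)=\frac{(\operatorname{Im}\zeta_n)^2}{|x-\zeta_n|^2},\qquad \Phi_n=\sum_{P_n(s)=0}\phi_n(s).$$

Otherwise put $\Phi_n=0$. In both cases $0\le\Phi_n\le l+1$.

**Lemma 6.** *If $H_{n+3}>0$, then $\Phi_{n+1}-\Phi_n\ge c-Cl\log(H_n/H_{n+3})$.*

**Proof.** Take $n=0$ and $\varepsilon=(\log(H_0/H_3))^{1/2}$. Since $\Phi_1-\Phi_0\ge-(l+1)$, it suffices to treat $\varepsilon$ below a small absolute constant. Then Lemma 5 applies at steps 0 and 1, and its estimates hold with this $\varepsilon$.

We first compare the pairs $u_0^\pm$ and $u_1^\pm$. By Lemma 5(b) and (7),

$$\|D_0\|_{\mu_1}+\|D_1\|_{\mu_1}=O(\varepsilon). \tag{13}$$

Since $L_0\ge\delta/2$ on $U_0^\pm$, (5) gives $\mu_1(U_0^\pm)\ge c$. Also $\mu_1(U_1^\pm)\ge\delta$. Each of these four intervals therefore contains a point where $D_0+D_1=O(\varepsilon)$. Hence each point of either pair is within $O(\varepsilon(b_0+b_1))$ of the other pair. As $|u_k^+-u_k^-|\asymp b_k$, it follows that $b_1\asymp b_0$, and that the pairs can be matched with errors $O(\varepsilon b_0)$.

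This error can be improved. Let $u$ and $u'$ be matched points of steps 0 and 1, with intervals $U$ and $U'$. Put $f=(x-u)1_U/b_0$. Then $|f|\le D_0$ and $L_0f=L_0(u)f\pm\theta_0f^2$, so Lemma 5 gives $E_0(L_0f)=O(\varepsilon^2)$. By (5) and (13), $E_1f=O(\varepsilon^2)$.

On the symmetric difference of $U$ and $U'$ we have $D_0\ge c$ and $|x-u|\le Cb_0$. Hence (13) yields $E_1((x-u)1_{U'})=O(\varepsilon^2b_0)$. Comparison with Lemma 5(c) at step 1 gives $u'-u=O(\varepsilon^2b_0)$. Since $\operatorname{Im}\zeta_0\asymp b_0$, we conclude that

$$\sup_{x\in\mathbb R}|\phi_1(x)-\phi_0(x)|=O(\varepsilon^2). \tag{14}$$

Next we compare the Ritz values. Write $y=y_0$ and $z=z_0$. Let $\zeta$ lie in the disc $|\zeta-\zeta_0|\le\frac12\operatorname{Im}\zeta_0$, and put $\omega=z(\zeta)$. Then $|\omega|\le C$ and $|\operatorname{Im}\omega|\ge c$. The functions $1$ and $(y-y(\zeta))/(z-\omega)$ both have the form $G/p_0$ with $\deg G\le l$. Thus (8) gives

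$$(y(\zeta)-\omega)\,E_0\frac{y}{z-\omega}=E_0\frac{y(y-\omega)}{z-\omega}=E_0\frac{y(y-z)}{z-\omega}=O(\varepsilon).$$

On the other hand, $E_0z=0$ and $\mu_0(U_0^+)\ge\delta$ imply

$$\Big|\omega E_0\frac{z}{z-\omega}\Big|=\Big|E_0\frac{z^2}{z-\omega}\Big|\ge|\operatorname{Im}\omega|\,E_0\frac{z^2}{|z-\omega|^2}\ge c .$$

Since $\|y-z\|_{\mu_0}=O(\varepsilon)$, also $|E_0(y/(z-\omega))|\ge c$. Therefore, throughout the disc,

$$\frac{y(\zeta)}{z(\zeta)}=\text{const}\cdot\frac{P_1(\zeta)(\zeta-\lambda_0)}{P_0(\zeta)(\zeta-a_0)}=1+O(\varepsilon).$$

By Cauchy's estimate, the logarithmic derivative of this function at $\zeta_0$ is $O(\varepsilon/b_0)$. Multiplying its imaginary part by $-\operatorname{Im}\zeta_0$, we obtain

$$\sum_{P_1(s)=0}\phi_0(s)-\Phi_0=\phi_0(a_0)-\phi_0(\lambda_0)+O(\varepsilon). \tag{15}$$

Now $\phi_0(u_0^\pm)=1/2$, $z(a_0)=0$ and $z(\lambda_0)\le-1$. Lemma 5(a) thus gives $\phi_0(a_0)\ge1/2+c$ and $\phi_0(\lambda_0)\le1/2$. The assertion follows from (14) and (15). □

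The last lemma shows that a step can be slow only when $H_n$ is comparable to one of finitely many numbers. Let $\mathcal D$ be the set of products $\prod_{k\in S}|x_i-x_k|$, where $S$ consists of $l+1$ indices different from $i$. It has at most

$$M=m\binom{m-1}{l+1}$$

elements, and each is at least $g^{l+1}$.

**Lemma 7.** *For every $n$ there is $\Delta\in\mathcal D$ such that $\rho_n\le\sqrt{2m^3}\,\min\{H_n/\Delta,\ \Delta/H_n\}$.*

**Proof.** Put $w_k=\mu_n(\{x_k\})$. Let $W$ be the maximum of $w_k^{3/2}|L_n(x_k)|$, attained at $k=i$. By Hölder's inequality,

$$1\le\sum_kw_k|L_n(x_k)|\le W^{1/2}\sum_k\big(w_kL_n(x_k)^2\big)^{1/4}\le W^{1/2}(2m^3)^{1/4}.$$

From (3) we have $r_n\le|p_n(x_i)|/\sqrt{w_i}$, and hence

$$\rho_n\le\frac{w_i|P_n(x_i)|}{WH_n}\le\sqrt{2m^3}\,\frac{w_i|P_n(x_i)|}{H_n}. \tag{16}$$

Delete row and column $m-l-1$ of $T_n$. The eigenvalues $t_1\le\dots\le t_{m-1}$ of the resulting matrix include the Ritz values, and they satisfy $x_k\le t_k\le x_{k+1}$. The classical formula for squared eigenvector components (see [1, Section 7.9]) reads

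$$\frac{w_iP_n(x_i)^2}{H_n^2}=\nu_n(\{x_i\})=\prod_{k<i}\frac{x_i-t_k}{x_i-x_k}\ \prod_{k\ge i}\frac{t_k-x_i}{x_{k+1}-x_i}.$$

All factors lie in $[0,1]$. The product of the $l+1$ factors belonging to the Ritz values is $|P_n(x_i)|/\Delta$ for some $\Delta\in\mathcal D$. Thus

$$w_iP_n(x_i)^2/H_n^2\le|P_n(x_i)|/\Delta\le1 .$$

It follows that $w_i|P_n(x_i)|\le\min\{H_n^2/\Delta,\Delta\}$, and (16) completes the proof. □

We can now prove the main result.

**Theorem 8.** *Let $2\le l\le m-2$, and apply the Wilkinson-like multishift QR algorithm to $T$ with any admissible choices. There are absolute constants $C,c>0$ such that the following hold.*

(a) *For all $n$,*

$$H_n\le Ce^{-cn/l}H_0,\qquad h_{n+1}^2\le\sqrt3\,(2\|T\|)^{l-1}H_n .$$

*In particular, $\lim_{n\to\infty}h_n=0$.*

(b) *Both $H_n$ and $h_n$ converge at least quadratically. For all $n$,*

$$H_{n+1}\le\frac{\sqrt2\,m^{3/2}}{g^{l+1}}H_n^2,\qquad h_{n+1}\le\frac{10\,m^{3/2}}{g^{l+2}}H_n^2\le\frac{10\,m^{3/2}\|T\|^2}{g^{l+2}}h_n^2 .$$

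(c) *If $K\ge1$ and $n>M(\log_2K+Cl\log m)$, then $H_n\le e^{-K}H_0$.*

**Proof.** Summing Lemma 6 over $n=0,\dots,N-1$ gives

$$l+1\ge cN-3Cl\log(H_0/H_{N+2}),$$

which proves the first inequality in (a).

Let $\hat\mu_n$ be the spectral measure of $B_n$ at its last coordinate vector. It is supported on the Ritz values, with mean $a_n$ and variance $b_n^2$. We have $\int L_n\,d\hat\mu_n=1$, $\int L_n^2\,d\hat\mu_n\le2$ and $L_n(\lambda_n)=0$. By the Cauchy–Schwarz inequality, the shifts carry at least half of the mass of $\hat\mu_n$. Hence some shift $s_*$ satisfies $(s_*-a_n)^2\le2b_n^2$, that is,

$$\|x-s_*\|_{\mu_n}\le\sqrt3\,b_n. \tag{17}$$

The minimality of $h_{n+1}$ and condition (2) give

$$h_{n+1}\le\|p_n\|_{\mu_{n+1}}=r_n\le\rho_nH_n/b_n. \tag{18}$$

By (3), the Cauchy–Schwarz inequality and (17), also $r_n\le\|p_n\|_{\mu_n}\le\sqrt3\,b_n(2\|T\|)^{l-1}$. Multiplying the two bounds on $r_n$ completes (a).

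We turn to (b). Lemma 7 gives

$$\rho_n\le\sqrt{2m^3}\,H_n/g^{l+1}, \tag{19}$$

and (4) yields the bound on $H_{n+1}$. For a shift $s$, let $\xi(s)$ be a nearest eigenvalue of $T$. Every other eigenvalue $x$ satisfies $|x-s|\ge|x-\xi(s)|/2\ge g/2$. Therefore

$$|x-\xi(s)|\le4(x-s)^2/g\qquad(x=x_1,\dots,x_m). \tag{20}$$

Apply the minimality of $h_{n+1}$ to the polynomial $p_n(x)(x-\xi(s_*))/(x-s_*)$. By (3), (17), (18) and (20),

$$h_{n+1}\le r_n\Big\|\frac{x-\xi(s_*)}{x-s_*}\Big\|_{\mu_n}\le\frac{4\sqrt3\,r_nb_n}{g}\le\frac{4\sqrt3\,\rho_nH_n}{g}.$$

Now (19), $4\sqrt6<10$ and $H_n\le\|T\|h_n$ prove (b).

It remains to prove (c). Put $t_n=\log(H_0/H_n)$, which is nondecreasing, and $A=\frac12\log(2m^3)>1$. Suppose $t_N\le K$. By Lemma 7, to each $n<N$ we can assign one of at most $M$ numbers $\tau=\log(H_0/\Delta)$ so that

$$t_{n+1}-t_n\ge|t_n-\tau|-A .$$

We count the indices assigned to a fixed $\tau$.

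- If $t_n<\tau-2A$, then $t_{n+1}\ge\tau-A$. This happens at most once.
- There are $O(lA)$ indices with $|t_n-\tau|\le2A$, by (a) applied from the first of them.
- If $t_n>\tau+2A$, then $v_n=t_n-\tau-A$ satisfies $1<v_n\le t_{n+1}-t_n\le K$ and $v_{n+1}\ge2v_n$. This happens at most $1+\log_2K$ times.

Thus $N\le M(\log_2K+Cl\log m)$, which proves (c). □

For the farthest choice, the linear rate does not depend on $l$, and the order of convergence is higher.

**Theorem 9.** *Let $2\le l\le m-2$, and use the farthest choice at every step. Then, for all $n$,*

(a) $H_{n+2}\le\frac{\sqrt3}{2}H_n$;

(b) $H_{n+1}\le4^{l+1}m^{3/2}g^{-2l-2}H_n^3$.

**Proof.** For (a), take $n=0$ and put $X=\theta_0^{-2}-1$, $Y=\eta_0^2$, $Z=\theta_1^{-2}-1$. By (4), $(H_0/H_2)^2\ge1+X+Y+Z$. It is therefore enough to show that $X+Y+Z\ge1/3$.

Since $l\ge2$, the moments of $\mu_k$ and $\hat\mu_k$ agree up to order four. The farthest choice gives $|z_k|\le1/\theta_k$ on the support of $\hat\mu_k$. Consequently

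$$E_1z_1^4\le1+Z,\qquad E_0\big((1-\theta_0z_0)(z_0+\theta_0)^2\big)\ge0 .$$

The last expectation and $E_0(L_0(z_0-\theta_0)^2)$ have sum $2(1-\theta_0^2)$. Put $a_*=E_0(L_0x)$, so that $z_0(a_*)=\theta_0$. Then

$$V:=E_0\big(L_0(x-a_*)^2\big)\le2b_0^2(1-\theta_0^2)=2X(a_*-a_0)^2 .$$

Applying (5) to $x-a_1$ and to $1-z_1^2$, we obtain

$$|a_*-a_1|\le\sqrt Y\,b_1,\qquad 1-\frac{V+(a_*-a_1)^2}{b_1^2}\le\sqrt{YZ}.$$

By (3), $a_0=E_1(xp_0^2)/E_1(p_0^2)$. This is a Rayleigh quotient of $B_1$, because $p_0(T_1)\boldsymbol e_m$ is supported on the last $l+1$ coordinates. Hence $|a_0-a_1|\le|d_1|=b_1\sqrt{1+Z}$. Together these estimates give

$$1\le Y+\sqrt{YZ}+2X\big(\sqrt{1+Z}+\sqrt Y\big)^2\le\tfrac32Y+\tfrac12Z+\tfrac83X(1+Z)+8XY,$$

where we used $(u+v)^2\le\frac43u^2+4v^2$. If $X+Y+Z<1/3$, the right-hand side is at most

$$\tfrac83(X+Z)+\tfrac32Y+8XY\le\tfrac89+\tfrac32Y-8Y^2\le\tfrac89+\tfrac9{128}<1 .$$

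This contradiction proves (a).

For (b), note that an eigenvalue of $T$ lies strictly between any two Ritz values $s,s'$. Otherwise the polynomial $P_n^2/((x-s)(x-s'))$ would be nonnegative and not identically zero on the spectrum, although its mean is zero. There are at least three Ritz values, so the extreme ones differ by at least $g$. Thus $|d_n|\ge g/2$.

Apply the minimality of $H_{n+1}$ to $(x-\lambda_n)\prod_s(x-\xi(s))$, where $s$ runs over the shifts. By (3) and (20),

$$H_{n+1}\le r_n(4/g)^l\|P_n\|_{\mu_n}=(4/g)^l\rho_nH_n^2/|d_n| .$$

Now (19) proves (b). □

These theorems bound the number of steps needed for a deflation.

**Corollary 10.** *Let $2\le l\le m-2$ and $0<\epsilon\le1/3$. Let $N$ be the first $n$ with $\min_{1\le j\le l}|\beta_{m-j}^{(n)}|\le\epsilon\|T\|$. For any admissible choices,*

$$N\le\min\Big\{Cl^2\log\frac1\epsilon,\ \ M\Big(\log_2\log\frac1\epsilon+Cl\log m\Big)\Big\}.$$

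*For the farthest choice, also $N\le14(l+1)\log(1/\epsilon)+3$.*

**Proof.** We have $H_0\le\|T\|^{l+1}$, and $b_nh_{n+1}\le H_n$ by (18). Hence $H_n\le\epsilon^{l+1}H_0$ implies $N\le n+1$. Apply Theorem 8(a), Theorem 8(c) with $K=(l+1)\log(1/\epsilon)$, and Theorem 9(a), noting that $4/\log(4/3)<14$. □

As in [9], these results do not specify which of the last $l$ subdiagonal elements becomes small.

## 4. Sharpness of the linear rate

In this section we show that admissible choices can make almost no progress for $l-2$ steps.

**Theorem 11.** *Let $l\ge3$ and $0<\kappa<1$. There are an irreducible symmetric tridiagonal matrix of order $2l$ and admissible choices for which $H_{l-2}>\kappa H_0$.*

Consequently, if a bound $H_n\le Ce^{-c_ln}H_0$ holds for all matrices and all admissible choices, then $c_l\le(\log C)/(l-2)$. With an absolute constant $C$, the order $1/l$ in Theorem 8(a) is thus optimal.

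**Proof.** Every probability measure with $m$ atoms is the spectral measure at $\boldsymbol e_m$ of an irreducible symmetric tridiagonal matrix of order $m$. It therefore suffices to construct $\mu_0$. Put $N=l-2$.

*A limiting recursion.* For $|a|<1$ and $j=\pm1$, let $\pi_a(j)=(1+ja)/2$. This is the probability measure on $\{\pm1\}$ with mean $a$, and

$$(j-a)^2\pi_a(j)=(1-a^2)\pi_{-a}(j). \tag{21}$$

Given $\bar a_{n-1},\bar a_n\in(-1,1)$ and $|\bar\lambda_n|>1$, define $\bar a_{n+1}$, $\bar\rho_n>0$ and $\bar\theta_n$ by

$$\pi_{\bar a_{n+1}}(j)=\bar\rho_n^{\,2}\Big(\frac{j-\bar\lambda_n}{\bar a_n-\bar\lambda_n}\Big)^2\frac{\pi_{\bar a_n}(j)^2}{\pi_{-\bar a_{n-1}}(j)},\qquad \bar\theta_n=\frac{\sqrt{1-\bar a_n^2}}{|\bar a_n-\bar\lambda_n|}. \tag{22}$$

Let $v=(15+6\sqrt5)^{-1/2}$ and $u=(2+\sqrt5)v$. The periodic sequence $u,v,-u,-v,\dots$ satisfies $\bar a_{n+1}=-\bar a_{n-1}$ and $(\bar a_{n+1}-\bar a_n)^2=1-\bar a_n^2$. With $\bar\lambda_n=2\bar a_n-\bar a_{n+1}$, we have $|\bar\lambda_n|>1$ and

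$$\frac{j-\bar\lambda_n}{\bar a_n-\bar\lambda_n}\,\pi_{\bar a_n}(j)=\pi_{\bar a_{n+1}}(j).$$

So this sequence solves (22) with $\bar\theta_n=\bar\rho_n=1$.

Keep $\bar a_{-1},\bar a_0$, and perturb $\bar\lambda_0,\dots,\bar\lambda_{N-1}$ slightly, one after another. We can arrange that $\bar\theta_n<1$, that $\prod_{n<N}\bar\theta_n\bar\rho_n>\kappa$, and that all the $\bar a_n$ and $\bar\lambda_n$ are distinct. Distinctness excludes only finitely many values at each stage, because $\bar a_{n+1}$ is a nonconstant rational function of $\bar\lambda_n$.

For $0\le n\le N$, put

$$S_n=\{\bar\lambda_k:n\le k<N\}\cup\{\bar a_k:-1\le k\le n-2\},\qquad \Pi_n(x)=\prod_{s\in S_n}(x-s).$$

Each $S_n$ has $N$ elements. Choose $\gamma_{\pm1}>0$ so that

$$\gamma_j^2\,\Pi_n(j)^2\,\pi_{\bar a_n}(j)=k_n\,\pi_{\bar a_{n-1}}(j)\qquad(j=\pm1) \tag{23}$$

holds for $n=0$ with $k_0=1$. By (21) and (22), it then holds for each $n\le N$ with some $k_n>0$.

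*Measures of type $n$.* In the rest of the proof, asymptotic notation refers to a parameter $t\to0^+$, and constants may depend on the data above. A family of probability measures is of *type $n$* if its atoms are as follows:

1. for each $j=\pm1$, two atoms $j\pm\gamma_jt$, each of weight $\frac12\pi_{\bar a_n}(j)+o(1)$;
2. for each $s\in S_n$, one atom $s+o(1)$ of weight $\asymp t$;
3. for each $0\le k<n$, one atom $\bar\lambda_k+o(1)$ of weight $O(t^3)$.

Suppose $\mu_n$ is of type $n$. Consider the monic polynomial whose zeros are $\pm1$, $\bar a_{n-1}$ and the atoms in item 2. Its degree is $l+1$, so (23) gives

$$H_n^2\le4k_nt^2\big(1-\bar a_{n-1}^2+o(1)\big). \tag{24}$$

Hence $P_n\to0$ at the atoms in items 1 and 2. The zeros of $P_n$ are bounded, and $N+2$ of them tend to $\pm1$ and the points of $S_n$. Pass to a subsequence along which the remaining zero tends to some $s_*$, and write $j+e_j$ for the zero tending to $j$. If $s_*\ne j$, the two atoms near $j$ contribute

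$$4k_n\pi_{\bar a_{n-1}}(j)(j-s_*)^2\big(t^2+e_j^2/\gamma_j^2\big)(1+o(1))$$

to $H_n^2$. Since $\sum_j\pi_a(j)(j-s_*)^2=1-a^2+(s_*-a)^2$, comparison with (24) forces

$$s_*=\bar a_{n-1},\qquad e_j=o(t),\qquad H_n\asymp t .$$

It also shows that the atoms in items 2 and 3 have $\nu_n$-mass $o(1)$. By (21), $P_n^2/H_n^2\to\pi_{-\bar a_{n-1}}(j)/\pi_{\bar a_n}(j)$ at both atoms near $j$. These conclusions do not depend on the subsequence.

Let $\xi$ be an atom in item 2, with limit $\bar s$, and let $s$ be the nearby zero of $P_n$. In the identity $E_n(P_n^2/(x-s))=0$, the atoms other than $\xi$ contribute

$$H_n^2\Big(\frac{\bar s-\bar a_{n-1}}{1-\bar s^2}+o(1)\Big),$$

which has modulus $\asymp t^2$. The contribution of $\xi$ has modulus $\asymp t|\xi-s|$. Therefore $|\xi-s|\asymp t$.

*The induction.* Start with a family $\mu_0$ of type 0. Suppose that $\mu_0$ has been chosen so that $\mu_n$ is of type $n$, where $n<N$. Omit the Ritz value near $\bar\lambda_n$. This is admissible for small $t$, because $\theta_n\to\bar\theta_n<1$.

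Under $p_n^{-2}\mu_n$, the atoms in item 1 have weights $\asymp t^{-2}$. Those near $\bar\lambda_0,\dots,\bar\lambda_n$ have weights $O(t)$, and the others have weights $\asymp t^{-1}$. Since $\mu_{n+1}=\rho_n^2L_n^2H_n^2P_n^{-2}\mu_n$, (22) shows that $\rho_n\to\bar\rho_n$. It also shows that $\mu_{n+1}$ is of type $n+1$, except that the atom near $\bar a_{n-1}$ is missing.

To supply this atom, fix $t$ and let $s$ be the shift near $\bar a_{n-1}$ at step $n$. It is neither an atom nor a shift of an earlier step. Add to $\mu_0$ an atom at $s+\tau$ of weight $w\tau^2$, and normalize. As $\tau\to0$, the old weights and the Ritz values at steps $0,\dots,n$ change by $O(\tau^2)$, because simple zeros depend smoothly on the moments. The weight of the new atom in $\mu_n$ is asymptotic to a positive multiple of $w\tau^2$, and $p_n(s+\tau)^2$ is asymptotic to a positive multiple of $\tau^2$.

In $\mu_{n+1}$, the ratio of the new weight to the total of the other weights therefore tends to a positive multiple of $w$. Choose $w$ so that this limit equals $t$. Then choose $\tau=\tau(t)$ so small that the asymptotics already obtained for the old weights, the Ritz values and the factors in (4) are preserved. Now $\mu_{n+1}$ is of type $n+1$.

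By the description of the zeros for types $n$ and $n+1$, we have $P_{n+1}/p_n\to j-\bar a_n$ at the atoms near $j$. These four atoms carry all but $o(1)$ of the mass of $\nu_{n+1}=y_n^2\mu_n$. Hence

$$\sigma_n^2b_n^2=E_n\big((P_{n+1}/p_n)^2\big)\to1-\bar a_n^2=\lim b_n^2,$$

so $\sigma_n\to1$.

After $N$ stages, $\mu_0$ has $4+2N=2l$ atoms. By (4), $H_N/H_0\to\prod_{n<N}\bar\theta_n\bar\rho_n>\kappa$, so any sufficiently small $t$ gives the required matrix. □
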